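# A primal-dual rescaling method for problems involving Lyapunov inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a linear function of a symmetric $m\times m$ matrix subject to $L$ Lyapunov inequalities. Vandenberghe and Boyd proved a worst-case bound of $O(m^{5.5}L^{1.5})$ operations per digit of accuracy and observed about $m^4L^{1.5}$ in experiments. For fixed $L$, the best general semidefinite programming algorithms now give $m^{4.5+o(1)}$ by means of fast matrix multiplication.

We describe a randomized method that improves both worst-case bounds. It needs an injective constraint map and a strictly feasible primal-dual starting pair, whose centrality enters logarithmically. For $L\le m$, the expected number of exact real arithmetic operations per digit is $\tilde O(m^5L)$ with ordinary matrix multiplication, and $O(m^{4.094}L+m^{4.063}L^{1.25})$ with the fast multiplication bounds of 2026. The first count is, up to logarithms, that of a single iteration of the Vandenberghe–Boyd method. For fixed $L$, the second is below the best known cost of one dense factorization of the normal equations.

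**Key words:** linear matrix inequalities, Lyapunov inequalities, rescaling, sketching, block Krylov methods.

## 1 Introduction

### 1.1 Motivation

In robust control one often looks for a single matrix $P$ that satisfies several Lyapunov or Riccati inequalities, one for each model of the plant. With $L$ inequalities of order $m$, the data consist of $O(m^2L)$ numbers. The normal equations of an interior-point method, however, have a dense matrix with about $m^4/4$ entries, and that matrix changes at every iteration.

Iterative solvers avoid this matrix, but in the worst case they take on the order of $m^2$ steps, and the work has to be repeated about $\sqrt{mL}$ times. Our purpose is to remove the repetition and to make the remaining work cheaper.

### 1.2 The problem and the result

We study the problem

$$\min\ \mathbf{Tr}\,EP,\qquad A_kPB_k+B_k^TPA_k^T+D_k\succeq0,\quad k=1,\dots,L, \tag{1}$$

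in which all matrices are $m\times m$, and $P$, $E$, $D_k$ are symmetric. Put $n=mL$, $D=\bigoplus_kD_k$ and

$$\mathcal AP=\bigoplus_{k=1}^L\,(A_kPB_k+B_k^TPA_k^T).$$

A pair of block diagonal matrices $X,Z$ is *feasible* if $X=\mathcal AP+D\succeq0$ for some $P$, $\mathcal A^*Z=E$, and $Z\succeq0$. It is *strictly feasible* if both matrices are also positive definite. The duality gap $\langle X,Z\rangle=\mathbf{Tr}\,XZ$ bounds the suboptimality of $P$.

**Assumption 1** *The map $\mathcal A$ is injective, and a strictly feasible pair $X^{(0)},Z^{(0)}$ is part of the input.*

Both conditions follow from the assumptions of Vandenberghe and Boyd [27, §2.1, §5]. We write

$$\alpha_0=\langle X^{(0)},Z^{(0)}\rangle,\qquad \gamma=n\,\lambda_{\min}(X^{(0)}Z^{(0)})/\alpha_0\in(0,1].$$

Thus $\gamma=1$ on the central path.

As in [27], we count operations in exact real arithmetic. An arithmetic operation, a comparison, a square root, or a uniform random number in $[0,1]$ costs one unit. The symbol $\tilde O$ hides powers of $\log 2n$.

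**Theorem 1** *Let Assumption 1 hold, let $L\le m$, and let $0<\epsilon<1$. There is a randomized algorithm that, with probability one, returns $P$ and $Z$ such that $X=\mathcal AP+D$ and $Z$ are strictly feasible and $\langle X,Z\rangle\le\epsilon\alpha_0$. For every such input, its expected number of operations is*

*(a) $\tilde O\big(m^5L\,\log\frac2{\gamma\epsilon}\big)$ with ordinary matrix multiplication;*

*(b) $O\big((m^{4.094}L+m^{4.063}L^{1.25})\log\frac2{\gamma\epsilon}\big)$ with the fast matrix multiplication of [21, 25].*

Part (b) uses the bound (13) below, which comes from recent preprints. Part (a) does not depend on it. For a well-centered start we also obtain $O(m^{4.094}L^{1.5})$ operations per digit for all $m$ and $L$ (Corollary 1). This comes within a factor $m^{0.094}$ of the empirical estimate in [27], but does not reach it.

### 1.3 A brief historical overview

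Nesterov and Nemirovsky [20] developed the interior-point theory of matrix inequalities. Vandenberghe and Boyd [27] combined it with conjugate gradients. Their method takes $O(\sqrt n\log(1/\epsilon)+\psi)$ iterations of $O(m^5L)$ operations each. Here

$$\psi=\sum_{i=1}^n(\sigma_i-1-\log\sigma_i),$$

where the $\sigma_i$ are the eigenvalues of $nX^{(0)}Z^{(0)}/\alpha_0$. Every term is nonnegative, so $\log(1/\gamma)\le\psi+1$. Much cheaper iterations are available when $P$ occurs in a single constraint of Kalman–Yakubovich–Popov type [26], but that technique does not cover (1).

Later progress concerns general semidefinite programs. For fixed $L$, problem (1) has $\Theta(m^2)$ variables and order $\Theta(m)$. In this regime the best bounds we know are those of Huang, Jiang, Song, Tao and Zhang [14] and of Song and Zhang [23, Theorem 1.3]. Table 1 lists the exponents.

| Method | Ordinary multiplication | Fast multiplication |
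|---|---|---|
| Potential reduction with conjugate gradients [27] | 5.5 | 4.75 |
| Robust interior-point method [14] | 6 | 4.5 |
| Song and Zhang [23] | – | 4.5 |
| Theorem 1 | **5** | **4.094** |

Table 1: Exponent of $m$ for fixed $L$, apart from logarithms and arbitrarily small terms. The entry 4.75 results from using fast products in each conjugate gradient step. The methods of [14, 23] assume bounds on the solution instead of a starting pair.

When $L$ grows, one can form the normal equations of [27] explicitly, which gives $m^{5+o(1)}L^{0.5}$ for $L\le m$ (see §5.3). Cutting plane methods [15] carry a term $m^6$. Theorem 1(b) is smaller than all of these bounds throughout $L\le m$. The bounds in [14, 23] were not tailored to block structure, so the comparison with them is most meaningful for small $L$.

Our method draws on several earlier ideas.

- Alternating a first-order procedure with a change of scale is the principle of Chubanov [7] and of Peña and Soheili [22]. Rescalings of high rank appear in [8, 13], and [13] combines them with multiplicative weights.
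- For linear programming, Jiang, Kyng and Zöcklein [16] reduce the gap by a constant factor with one matrix inversion. Like us, they use an $\ell_1$ bound on the scaled solution and the reflection in the constraint subspace. Their inner method updates individual coordinates.
- Our inner iteration is a form of Nemirovski's prox-method [19] with entropy regularization, as in [6]. Substituting a nearby, cheaper operator inside such a method is the idea of [1, 4].
- The block Krylov representation of an inverse is due to Eberly, Giesbrecht, Giorgi, Storjohann and Villard [9]. See [5] for refinements and [11] for uses in optimization.

Part (b) rests on two further observations. First, the inner iteration needs the projection on the range of $\mathcal A$ to be accurate only on pairs of rank-one matrices. Sketches with little more than $m$ columns can therefore replace most of the exact projections. Second, Lyapunov operators are cheapest to evaluate in large batches, whereas a single solve is cheapest with small Krylov blocks. We derive the small-block representation from a large-block one.

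### 1.4 Outline

Section 2 reduces (1) to a short sequence of auxiliary problems, with the proofs placed in the appendix. Section 3 solves these problems by projections and sketches. Section 4 computes the projections. Section 5 adds up the operations and proves Theorem 1.

### 1.5 Notation

- $\mathcal S_m$ is the space of symmetric $m\times m$ matrices, and $\mathcal S=\bigoplus_{k=1}^L\mathcal S_m$.
- A pair is written $W=X\oplus Z\in\mathcal S\oplus\mathcal S$. We put $JW=Z\oplus X$ and $g(W)=\langle X,Z\rangle$.
- $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Frobenius, trace and spectral norms.
- For a linear map $\mathcal M$ on $\mathcal S$ or $\mathcal S\oplus\mathcal S$, we put $|\mathcal M|=\max\{\|\mathcal MW\|_\infty:\|W\|_1\le1\}$. The map is *skew* if $\langle W,\mathcal MW\rangle=0$ for all $W$.
- $w\in(2,3]$ is an exponent for which matrices of order $t$ are multiplied in $O(t^w)$ operations.

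## 2 Algorithm: general formulation

### 2.1 Conic formulation

Let $\mathcal L$ be the range of $\mathcal A$, let $\mathcal L^\perp$ be its orthogonal complement in $\mathcal S$, and put $C=Z^{(0)}$. The feasible pairs are the positive semidefinite elements of the affine set

$$\mathcal F=(\mathcal L+D)\oplus(\mathcal L^\perp+C).$$

For $W,W'\in\mathcal F$ we have $\langle X-X',Z-Z'\rangle=0$. Hence $g$ is affine on $\mathcal F$, and

$$\langle X,Z'\rangle+\langle X',Z\rangle=g(W)+g(W'). \tag{2}$$

We use the conic duality theorem [20, §4.2]: if a strictly feasible pair exists, then some feasible pair $W^{\rm opt}$ has gap zero.

### 2.2 Potential function

For a nonsingular block diagonal matrix $R=\bigoplus_kR_k$, let

$$W_R=RXR^T\oplus R^{-T}ZR^{-1}.$$

This transformation preserves the gap. For $\rho>0$, the *$(R,\rho)$-scaled problem* is the problem whose feasible pairs are the matrices $W_R/\rho$. It again has the form (1), with $R_kA_k$ and $B_kR_k^T$ in place of $A_k$ and $B_k$.

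We attach a potential to the scaling:

$$\phi(R,\alpha)=\sup\{\mathbf{Tr}\,W_R: W\text{ feasible},\ g(W)\le\alpha\}.$$

The algorithm never evaluates $\phi$. It only maintains an upper bound $\rho$ on it.

The potential is nondecreasing in $\alpha$, and

$$\phi(R,c\alpha)\le c\,\phi(R,\alpha)\qquad(c\ge1). \tag{3}$$

Indeed, if $W$ is feasible with gap at most $c\alpha$, then $W'=W/c+(1-1/c)W^{\rm opt}$ is feasible with gap at most $\alpha$, and $W\preceq cW'$.

### 2.3 Balanced matrices

The definitions in this subsection refer to whichever scaled problem is being considered. Let $\Pi$ and $\pi$ be the orthogonal projections on $\mathcal L$ and $\mathcal F$. Reflect a pair in $\mathcal F$ and exchange its two components:

$$F(W)=J\big(2\pi(W)-W\big)=\mathcal MW+F(0).$$

The linear part is

$$\mathcal M(X\oplus Z)=(Z-2\Pi Z)\oplus(2\Pi X-X). \tag{4}$$

It is skew and preserves the Frobenius norm, so $|\mathcal M|\le1$. For $W\in\mathcal F$ we have $F(W)=JW$. By skewness,

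$$\langle F(V),V-W\rangle=\langle JW,V\rangle-2g(W)\qquad\text{for all }V\text{ and all }W\in\mathcal F. \tag{5}$$

Let $\Delta=\{V\in\mathcal S\oplus\mathcal S:V\succeq0,\ \mathbf{Tr}\,V\le1\}$. For $S\in\mathcal S\oplus\mathcal S$ and $V\in\Delta$, define

$$\Psi(S)=\log(1+\mathbf{Tr}\,e^S),\qquad \Psi^*(V)=\mathbf{Tr}\,V\log V+(1-\mathbf{Tr}\,V)\log(1-\mathbf{Tr}\,V),$$

$$K(V,S)=\Psi(S)+\Psi^*(V)-\langle V,S\rangle .$$

The function $\Psi^*$ is convex, with values in $[-\log(2n+1),0]$. The gradient of $\Psi$ is $\nabla\Psi(S)=e^S/(1+\mathbf{Tr}\,e^S)$.

If $V$ and $\nabla\Psi(S)$ are each extended by one diagonal entry so as to have trace one, then $K(V,S)$ is their quantum relative entropy. So $K(\nabla\Psi(S),S)=0$, and the quantum Pinsker inequality [29, Ch. 5] gives

$$K(V,S)\ge\tfrac12\|V-\nabla\Psi(S)\|_1^2. \tag{6}$$

We fix the constants

$$h=\frac1{60(2n+1)},\qquad \ell=\lceil\log_2(1/h)\rceil+2,\qquad \Lambda=\frac{6\ell^2}h,\qquad \delta=\frac1{16\ell}.$$

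A matrix $V\in\Delta$ is called *$\lambda$-balanced* if

$$K\big(V,-\lambda F(V)\big)\le h^2/2 .$$

Such a matrix need not be feasible. Its use is to show in which directions the nearly optimal pairs can be large.

### 2.4 Algorithm

One balanced matrix suffices to reduce the bound on the potential.

**Theorem 2** *Suppose that $\phi(R,\alpha)\le\rho$ and $\lambda=\rho^2/\alpha\ge\Lambda$. Let $V$ be $\lambda$-balanced for the $(R,\rho)$-scaled problem, and put*

$$Q_1\oplus Q_2=V(V+hI)^{-1},\qquad R^+=\big(I-\tfrac18(Q_1-Q_2)\big)R. \tag{7}$$

*Then $\phi(R^+,\alpha)\le(1-\delta)\rho$.*

Call $(R,\rho)$ *admissible* if $\phi(R,\rho^2/\Lambda)\le\rho$. Theorem 2 with $\lambda=\Lambda$, together with monotonicity in $\alpha$, turns an admissible $(R,\rho)$ into an admissible $(R^+,(1-\delta)\rho)$. The next two theorems show how to finish and how to start.

**Theorem 3** *Let $(R,\rho)$ be admissible, and put $a=1/(4\Lambda)$. In the $(R,2\rho)$-scaled problem, replace $D,C$ by $D-aI,C-aI$. This shifted problem has a feasible pair of trace at most $1/2$. Let $V$ be $8\ell\Lambda$-balanced for it, and let $\pi'$ be the projection on its affine set. Then undoing the scaling on $\pi'(V)+aI$ gives a strictly feasible pair for the original problem, with gap at most $8\rho^2$.*

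**Theorem 4** *Under Assumption 1, an admissible $(R,\rho_0)$ with $\rho_0^2=\Lambda\alpha_0$ can be found by $O(\ell\log(2/\gamma))$ applications of Theorem 2, with $O(m^3L)$ further operations per application. These applications have $\lambda\le16\Lambda$ and concern strictly feasible problems that differ from the original only in $C$.*

Theorems 2–4 are proved in the appendix.

**Rescaling algorithm**

**given** an admissible $(R,\rho)$ from Theorem 4

**repeat**

1. *Find a search direction.* Compute a $\Lambda$-balanced matrix for the $(R,\rho)$-scaled problem.
2. *Rescale.* Replace $R$ by the matrix $R^+$ of (7), and $\rho$ by $(1-\delta)\rho$.

**until** $8\rho^2\le\epsilon\alpha_0$

**return** the pair $X,Z$ from Theorem 3, and $P=(\mathcal A^*\mathcal A)^{-1}\mathcal A^*(X-D)$.

Including the start and the finish, the algorithm computes

$$O\Big(\ell\log\frac{2\Lambda}{\gamma\epsilon}\Big)=\tilde O\Big(\log\frac2{\gamma\epsilon}\Big) \tag{8}$$

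balanced matrices. Each time, $\Lambda\le\lambda\le8\ell\Lambda$, so $\lambda=\tilde O(n)$. Each of the problems also has a feasible pair $W$ of trace at most one. Hence $\|F(0)\|=\|JW-\mathcal MW\|\le2$.

## 3 Search direction via sketches

### 3.1 A recursive procedure

Let $\mathcal N$ be skew. We call $V\in\Delta$ a *$\xi$-solution* of $(\mathcal N,G)$ if $K(V,G-\mathcal NV)\le\xi$. Balanced matrices correspond to $\mathcal N=\lambda\mathcal M$ and $G=-\lambda F(0)$.

Two consequences of (6), proved in §A.1, are used repeatedly:

$$K(V,S')\le2K(V,S)+\|S'-S\|_\infty^2, \tag{9}$$

$$\|V-V'\|_1^2\le4K(V,S)+4K(V',S). \tag{10}$$

The case $\mathcal N=0$ requires only a matrix exponential. Let $p$ be the least power of two with $p\ge\max\{1,\,2\|G\|,\,\|G\|^2/\sqrt\xi\}$. Compute $Y=(I+G/p)^p$ by repeated squaring, and define

$$\mathrm{Solve}(0,G,\xi)=Y/(1+\mathbf{Tr}\,Y).$$

This matrix equals $\nabla\Psi(\tilde G)$ for $\tilde G=p\log(I+G/p)$. Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we have $\|\tilde G-G\|_\infty\le\sqrt\xi$. By (9), the output is a $\xi$-solution of $(0,G)$.

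Now take skew maps $\mathcal N_0=0,\mathcal N_1,\dots,\mathcal N_{r+1}$ and numbers $\beta_i\in(0,1/2]$. Put $\mathcal E_i=\beta_i\mathcal N_i-\mathcal N_{i-1}$.

**Procedure** $\mathrm{Solve}(i,G,\xi)$, for $i\ge1$ and $0<\xi\le1$

Set $V:=0$ and $\xi':=\beta_i\xi/6$.

**repeat** $\lceil1/\beta_i\rceil\,\lceil\log_2(2(\|G\|+\ell)/\xi)\rceil$ times

1. $S:=G-\mathcal N_iV$ and $U:=\mathrm{Solve}(0,S,\xi')$.
2. $Y:=\mathrm{Solve}\big(i-1,\ (1-\beta_i)S+\beta_iG-\mathcal E_iU,\ \xi'\big)$.
3. $V:=(1-\beta_i)V+\beta_iY$.

**return** $V$.

**Theorem 5** *If $|\mathcal E_j|\le1/3$ for $1\le j\le i$, then $\mathrm{Solve}(i,G,\xi)$ is a $\xi$-solution of $(\mathcal N_i,G)$.*

*Proof.* We use induction on $i$, and drop the subscript from $\beta_i,\mathcal N_i,\mathcal E_i$. Let $f(V)=\Psi^*(V)-\langle G,V\rangle$, a convex function. By skewness, the error of $V$ is

$$e(V):=K(V,G-\mathcal NV)=\Psi(G-\mathcal NV)+f(V).$$

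Consider one pass, which replaces $V$ by $V^+$. Put

$$S^+=G-\mathcal NV^+=(1-\beta)S+\beta(G-\mathcal NY).$$

Convexity of $f$ and the identity $\langle Y,\mathcal NY\rangle=0$ give

$$e(V^+)-(1-\beta)e(V)\le\Psi(S^+)-(1-\beta)\Psi(S)+\beta f(Y)=K(Y,S^+)-(1-\beta)K(Y,S).$$

Let $G'$ be the matrix passed to the call in step 2. Then $G'-\mathcal N_{i-1}Y=S^++\mathcal E(Y-U)$. The induction hypothesis, (9) and (10) yield

$$K(Y,S^+)\le2\xi'+\tfrac19\|Y-U\|_1^2\le2\xi'+\tfrac49\big(K(Y,S)+\xi'\big)\le3\xi'+(1-\beta)K(Y,S).$$

Therefore $e(V^+)\le(1-\beta)e(V)+\beta\xi/2$. Initially $e(0)=\Psi(G)\le\|G\|+\ell$. After the prescribed number of passes, the error is at most $\xi$. □

### 3.2 Sketching the projection

Theorem 5 measures differences between maps in the norm $|\cdot|$. In this norm a projection of rank $m(m+1)/2$ can be approximated by a map of rank $\tilde O(m)$.

Let $\Gamma_1,\dots,\Gamma_q\in\mathcal S$ have independent, uniformly random coordinates $\pm1$ in an orthonormal basis. Define

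$$\tilde\Pi X=\frac1q\sum_{j=1}^q\langle\Pi\Gamma_j,X\rangle\,\Pi\Gamma_j .$$

**Theorem 6** *There is an absolute constant $c>0$ such that, for $0<\eta\le1$,*

$$\mathbf{Prob}\big(|\tilde\Pi-\Pi|>\eta\big)\le2L^2\,17^{2m}\,e^{-cq\eta^2}.$$

The proof, in §A.5, is the covering argument used in low-rank matrix recovery [2].

By a *least-squares solve* we mean the computation of $(\mathcal A^*\mathcal A)^{-1}\mathcal A^*X$ for a given $X$. A sketch is stored as the $q$ matrices $P_j=(\mathcal A^*\mathcal A)^{-1}\mathcal A^*\Gamma_j$. Then

$$\tilde\Pi X=\mathcal A\Big(\frac1q\sum_j\langle P_j,\mathcal A^*X\rangle P_j\Big),$$

which takes $O(m^2q+Lm^w)$ operations.

### 3.3 Cost of a balanced matrix

**Theorem 7** *Fix an integer $r\ge0$. Suppose that $\Lambda\le\lambda\le8\ell\Lambda$ and $\|F(0)\|\le2$, and let $b\ge2$ satisfy $b^r\le\lambda$. A $\lambda$-balanced matrix can be found in an expected number of at most two trials. A trial consists of*

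1. *$\tilde O(mb^{2r})$ least-squares solves whose data are known in advance (none if $r=0$);*
2. *$\tilde O(n/b^r)$ least-squares solves made one at a time;*
3. *$\tilde O(nm^3b^{r+1}+nLm^w)$ other operations.*

*The hidden factors depend on $r$.*

*Proof.* For $1\le i\le r$, draw a sketch $\Pi_i$ with $q_i=\tilde O(mb^{2i})$ columns. By Theorem 6 we may choose the $q_i$ so that, with probability at least $1/2$, we have $|\Pi_i-\Pi|\le b^{-i}/2$ for all $i$. Call the sketches *good* in that case.

Define $\mathcal M_i$ by (4) with $\Pi_i$ in place of $\Pi$. It is skew because $\Pi_i$ is self-adjoint. Put $\mathcal M_0=0$, $\mathcal M_{r+1}=\mathcal M$, and

$$\lambda_i=b^i/6\quad(0\le i\le r),\qquad\lambda_{r+1}=\lambda,\qquad\mathcal N_i=\lambda_i\mathcal M_i,\qquad\beta_i=\lambda_{i-1}/\lambda_i .$$

For good sketches, $|\mathcal M_i-\mathcal M|\le b^{-i}$ for $0\le i\le r+1$. Hence

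$$|\mathcal E_i|=\lambda_{i-1}|\mathcal M_i-\mathcal M_{i-1}|\le1/3 .$$

With $\xi=h^2/(32\lambda^2)$, a trial computes

$$V=\mathrm{Solve}(r+1,-\lambda F(0),\xi),\qquad U=\mathrm{Solve}(0,-\lambda F(V),\xi).$$

It accepts $U$ if $\lambda\|U-V\|\le h/2$. An accepted $U$ is balanced whatever the sketches are, because (9) gives

$$K(U,-\lambda F(U))\le2\xi+\lambda^2\|U-V\|^2\le h^2/2 .$$

For good sketches, Theorem 5 and (10) give $\|U-V\|^2\le8\xi$, so the trial accepts.

It remains to count operations. Every sketch has Euclidean operator norm at most $\dim\mathcal S\le n^2$, and all iterates lie in $\Delta$. In passing to a recursive call, $\|G\|$ therefore grows by at most $O(\lambda n^2)$, and the tolerance is divided by at most $36\lambda$. Since $r$ is fixed, all norms and inverse tolerances are polynomial in $n$. Each exponential thus costs $\tilde O(Lm^w)$.

The total number of passes at level $i$ is

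$$\prod_{j=i}^{r+1}\tilde O(1/\beta_j)=\tilde O(n/b^{i-1}).$$

Apart from its recursive call, a pass uses one exponential and $O(1)$ evaluations of $\mathcal M_i$ and $\mathcal M_{i-1}$. So $\Pi$ is evaluated $\tilde O(n/b^r)$ times, $\Pi_i$ is evaluated $\tilde O(n/b^{i-1})$ times, and there are $\tilde O(n)$ exponentials. The evaluations of $\Pi_i$ cost $\tilde O(nm^3b^{i+1}+nLm^w)$ altogether. Summing over $i$ completes the proof. □

## 4 Least-squares solves via block Krylov spaces

All solves in Theorem 7 involve the same map $\mathcal A$, so it pays to prepare for them.

Represent $\mathcal A^*\mathcal A$ in the standard orthonormal basis of $\mathcal S_m$. Pad it with an identity block to a positive definite matrix $H_0$ of order $N$, the least power of two with $N\ge m^2$. Let $\Theta$ be diagonal, with independent entries uniform in $[1,2]$. It suffices to solve systems with

$$H=\Theta H_0\Theta .$$

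This matrix is never formed.

For a power of two $t\le N$, let $\mathsf U_t$ be the $N\times t$ matrix made of $N/t$ stacked identity matrices, and let

$$\mathsf K_t=[\,\mathsf U_t,\ H\mathsf U_t,\ \dots,\ H^{N/t-1}\mathsf U_t\,].$$

**Lemma 1** (Eberly et al. [9]) *With probability one, every $\mathsf K_t$ is nonsingular.*

*Proof.* It is enough to show that $\det\mathsf K_t$ is a nonzero polynomial in the entries of $\Theta$. We prove this for every positive definite $H_0$ of order $dt$, by induction on $d$. For $d=1$ we have $\mathsf K_t=I$. For $d>1$, set the last $t$ entries of $\Theta$ to zero. With primes marking the objects built from the first $d-1$ blocks,

$$\mathsf K_t=\begin{bmatrix}\mathsf U_t'&H'\mathsf K_t'\\ I&0\end{bmatrix}.$$

The determinant is $\pm\det H'\det\mathsf K_t'$, a product of nonzero polynomials. □

The matrix $\mathsf H_t=\mathsf K_t^TH\mathsf K_t$ is block Hankel, with blocks $\mathsf U_t^TH^{i+j+1}\mathsf U_t$ for $0\le i,j<N/t$. Moreover,

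$$H^{-1}=\mathsf K_t\mathsf H_t^{-1}\mathsf K_t^T. \tag{11}$$

We use two published facts.

- Two $t\times t$ polynomial matrices of degree $O(d)$ can be multiplied in $\tilde O(dt^w)$ operations [3]. By Newton iteration on the reversed divisor, the same bound holds for division with remainder by a monic polynomial matrix.
- The inverse of a nonsingular block Hankel matrix with $d\times d$ blocks of order $t$ is a difference of two products, each of a block Hankel and a block Toeplitz matrix [18, Theorem 3.1]. The four factors can be computed in $\tilde O(dt^w)$ operations [12]; see also [9] and [5, §2.4]. By polynomial multiplication, the inverse can then be applied to $t$ vectors in $\tilde O(dt^w)$ operations, and to one vector in $\tilde O(dt^2)$.

Let $c(t)\ge tN$ bound the cost of evaluating $\mathcal A$ and $\mathcal A^*$ on $t$ arguments at once.

**Theorem 8** *Let $s\le t\le N$ be powers of two. With probability one, a preparation costing*

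$$\tilde O\big(Nc(t)/t+Nt^{w-1}\big) \tag{12}$$

*operations allows each later least-squares solve to be made in $\tilde O(Nc(1)/s+Ns)$ operations. Any $t$ solves that are given together can be made within the bound (12).*

*Proof.* Put $d=N/t$. Compute $\mathsf U_t^TH^j\mathsf U_t$ for $1\le j\le2d$, using $2d$ batches of $t$ products with $H$. Then compute the representation of $\mathsf H_t^{-1}$. This costs $\tilde O(d\,c(t)+dt^w)$, which is (12).

Multiplication by $\mathsf K_t^T$, or by $\mathsf K_t$ through Horner's rule, takes $d-1$ products with $H$ and $O(dN)$ additions per vector. So (11) proves the claim about $t$ solves.

The same formula with block size $s$ proves the claim about single solves, once the representation of $\mathsf H_s^{-1}$ is known. Inverting $\mathsf H_s$ costs $\tilde O(Ns^{w-1})$. It remains to find its blocks within the bound (12). We do so by doubling, in the manner of [17, 24], with no further products with $H$.

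For a polynomial matrix $\Sigma(z)=\sum_j\Sigma^{[j]}z^j$ with $t$ rows, put

$$\mathrm{ev}(\Sigma)=\sum_jH^j\mathsf U_t\Sigma^{[j]}.$$

If $\Omega$ is a $t\times t$ polynomial matrix, then

$$\mathrm{ev}(\Omega\Sigma)=\sum_jH^j\,\mathrm{ev}(\Omega)\,\Sigma^{[j]}.$$

In particular, $\mathrm{ev}(\Omega)=H^k\mathsf U_t$ implies $\mathrm{ev}(\Omega\Sigma)=H^k\mathrm{ev}(\Sigma)$.

Let $\Omega_0$ be the polynomial of degree less than $d$ whose stacked coefficients are

$$\mathsf K_t^{-1}H^d\mathsf U_t=\mathsf H_t^{-1}\big(\mathsf K_t^TH^{d+1}\mathsf U_t\big).$$

The matrix in parentheses consists of blocks already computed. Then $\mathrm{ev}(\Omega_0)=H^d\mathsf U_t$, and the monic polynomial $\Phi=z^dI-\Omega_0$ has $\mathrm{ev}(\Phi)=0$. Write $\Sigma\bmod\Phi$ for the remainder $\Sigma''$ in $\Sigma=\Phi\Sigma'+\Sigma''$ with $\deg\Sigma''<d$. Taking this remainder does not change $\mathrm{ev}(\Sigma)$.

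Let $\Sigma_0$ be the constant $t\times s$ stack of identity matrices, so that $\mathsf U_t\Sigma_0=\mathsf U_s$. Define

$$\Omega_{i+1}=\Omega_i^2\bmod\Phi,\qquad\Sigma_{i+1}=[\,\Sigma_i,\ \ \Omega_i\Sigma_i\bmod\Phi\,].$$

By induction,

$$\mathrm{ev}(\Omega_i)=H^{2^id}\mathsf U_t,\qquad\mathrm{ev}(\Sigma_i)=[\,\mathsf U_s,\ H^d\mathsf U_s,\ \dots,\ H^{(2^i-1)d}\mathsf U_s\,].$$

Stop when $2^i=2t/s$. No matrix has more than $2t$ columns, so the $O(\log 2t)$ steps cost $\tilde O(dt^w)$.

Finally, multiply $\mathsf H_t$ by the stacked coefficients of $\Sigma_i$. This is again a polynomial product of cost $\tilde O(dt^w)$. The result is $\mathsf K_t^TH\,\mathrm{ev}(\Sigma_i)$, whose blocks are

$$\mathsf U_t^TH^{1+j+kd}\mathsf U_s,\qquad0\le j<d,\quad0\le k<2t/s .$$

The exponents run through $1,\dots,2N/s$. Multiplying on the left by $\Sigma_0^T$ takes $O(Nt)$ additions in all, and gives every block of $\mathsf H_s$. □

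## 5 Operation counts for Lyapunov inequalities

Updating $R$ and the scaled data takes $O(m^3L)$ operations per step. The final computation of $P$ takes one more preparation and solve. By (8), it therefore suffices to bound the expected cost of one balanced matrix.

### 5.1 Conjugate gradients

Ordinary multiplication needs neither sketches nor Theorem 8. Run the conjugate gradient method on $Hx=\mathsf U_1$, starting from zero. By Lemma 1 it takes exactly $N$ steps, and so produces $N$ nonzero conjugate directions $p_j$. Store them. Then

$$H^{-1}=\sum_{j=1}^N\frac{p_jp_j^T}{p_j^THp_j}.$$

The run costs $O(m^5L)$, and each later solve costs $O(m^4+m^3L)$.

Theorem 7 with $r=0$, $b=2$ and $w=3$ now gives a balanced matrix in

$$\tilde O(m^5L+m^4L^2)$$

operations, for any $L$. For $L\le m$ this proves Theorem 1(a). □

### 5.2 Fast matrix multiplication

Let $\omega(1,1,k)$ be the exponent of multiplying an $m\times m$ matrix by an $m\times\lceil m^k\rceil$ matrix. It is unchanged by permuting the three dimensions. Over the reals,

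$$\omega(1,1,k)\le1+k+\frac1{4k}\qquad(k\ge1/2). \tag{13}$$

This is [25, Corollary 1.2], which extends the case $k=1$ proved in [21].

Put $\zeta=10^{-4}$ and $w=9/4+\zeta$. Let $t$ and $s$ be the least powers of two with

$$t\ge m^{5/3},\qquad s\ge m^{9/8}L^{1/2}.$$

Since $L\le m$, we have $s\le t\le N$.

*Preparation.* To evaluate $A_kP_jB_k$ for $j=1,\dots,t$, place the $P_j$ side by side and multiply by $A_k$. Then stack the results vertically and multiply by $B_k$. Both products have dimensions $m,m,mt$, in some order. The adjoint is evaluated in the same way. By (13) with $k=8/3$, we may take

$$c(t)=O\big(Lm^{11/3+3/32+\zeta}\big),\qquad c(1)=O(Lm^w).$$

The bound (12) becomes

$$\tilde O\big(m^{4+3/32+\zeta}L+m^{4+1/12+2\zeta}\big)=O(m^{4.094}L). \tag{14}$$

After this preparation, a single solve costs $\tilde O(m^{25/8+\zeta}L^{1/2})$.

*Search direction.* Put $\kappa=m^{1/16}L^{1/4}$, $r=10^4$ and $b=2\kappa^{1/r}$. Then $b^r=\Theta(\kappa)$ and $b\le2m^\zeta$. The condition $b^r\le\lambda$ holds once $n$ exceeds an absolute constant; below that constant we use §5.1. The three items of Theorem 7 cost the following.

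1. The sketches need $\tilde O(m\kappa^2)=\tilde O(t)$ solves, known in advance. By Theorem 8 their cost is within (14).
2. The single solves cost
$$\tilde O\big((n/\kappa)\,m^{25/8+\zeta}L^{1/2}\big)=\tilde O\big(m^{65/16+\zeta}L^{5/4}\big).$$
3. The other operations number
$$\tilde O\big(m^{65/16+\zeta}L^{5/4}+m^{13/4+\zeta}L^2\big),$$
and the first term dominates because $L\le m$.

Since $65/16+\zeta<4.063$, this proves Theorem 1(b). □

Without sketches, the single solves would cost about $m^{4.125}L^{1.5}$ and would dominate. With them, and for fixed $L$, the leading term is the preparation of one least-squares problem.

### 5.3 Many inequalities

**Corollary 1** *Let Assumption 1 hold, and suppose that the starting pair has $\psi=O(1)$. With fast matrix multiplication, an output as in Theorem 1 can be computed in an expected $O(m^{4.094}L^{1.5}\log(2/\epsilon))$ operations, for all $m$ and $L$.*

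*Proof.* For $L\le m$, use Theorem 1(b) and $\log(1/\gamma)\le\psi+1$.

For $L>m$, no new method is needed. By [27, Theorems 2–4 and §5.1], $O(\sqrt n\log(2/\epsilon))$ iterations suffice. Each consists of two least-squares solves with scaled data and $O(m^3L)$ other operations.

The matrix of $\mathcal A^*\mathcal A$ is read off from a sum of $O(L)$ Kronecker products of $m\times m$ matrices. After rearrangement, this sum is the product of an $m^2\times O(L)$ matrix and an $O(L)\times m^2$ matrix. Forming and solving the normal equations therefore costs $O((1+L/m^2)m^{2w})$. For $L>m$ this is $O(m^{3.5+2\zeta}L)$, so the total is $O(m^{4+2\zeta}L^{1.5}\log(2/\epsilon))$. □

## 6 Conclusions

### 6.1 Extension to Riccati inequalities

A Riccati inequality with $l\le m$ inputs can be written as a constraint of the form (1), with $A_k$ and $B_k^T$ of size $(m+l)\times m$ [27, §7.1]. Our proofs do not require these matrices to be square. One takes $n=(m+l)L$ and replaces $m$ by $m+l$ in Theorem 6, and every product changes in cost by a constant factor. Theorem 1 therefore holds for $L\le m$ such inequalities, provided that their linear form satisfies Assumption 1.

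### 6.2 Limitations and possible improvements

Our bounds count exact arithmetic operations. Like the bound in [27], they rely on finite termination of Krylov methods. We make no claim about bit complexity or numerical stability, and we have not run experiments. The constants in Theorem 1(b) are far too large for practical use.

For fixed $L$, the remaining distance to the exponent 4 is due to matrix multiplication. If the square exponent were 2, the choices $s=t=\Theta(m)$ and $r=0$ would give $m^{4+o(1)}$ operations per digit. We do not know whether that bound holds unconditionally.

## A Proofs

### A.1 Inequalities for the entropy

Inequality (10) follows from (6) and the triangle inequality through $\nabla\Psi(S)$.

To prove (9), put $U=\nabla\Psi(S)$ and $U'=\nabla\Psi(S')$. Since $K(U',S')=0$,

$$\Psi(S')=\Psi(S)+\langle U',S'-S\rangle-K(U',S).$$

By (6), $K(U',S)\ge\frac12\|U'-U\|_1^2$. Also $\langle U'-U,S'-S\rangle\le\frac12\|U'-U\|_1^2+\frac12\|S'-S\|_\infty^2$. Hence

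$$\Psi(S')\le\Psi(S)+\langle U,S'-S\rangle+\tfrac12\|S'-S\|_\infty^2 .$$

It follows that

$$K(V,S')\le K(V,S)+\langle U-V,S'-S\rangle+\tfrac12\|S'-S\|_\infty^2\le K(V,S)+\tfrac12\|U-V\|_1^2+\|S'-S\|_\infty^2 .$$

A second use of (6) gives (9).

**Lemma 2** *Let $V$ be $\lambda$-balanced, and put $S=-\lambda F(V)$. Every $W\in\mathcal F$ with $g(W)\le1/\lambda$ satisfies*

$$\Psi(S)-\langle S,W\rangle+\lambda\langle JW,V\rangle\le\log(1/h)-1 .$$

*Proof.* By (5) and the definition of $K$, the left side equals $K(V,S)-\Psi^*(V)+2\lambda g(W)$. This is at most $1+\log(2n+1)+2$. The claim follows from $\log60>4$. □

### A.2 Proof of Theorem 2

We work in the $(R,\rho)$-scaled problem. Let $W=X\oplus Z$ be feasible with $g(W)\le\alpha/\rho^2=1/\lambda$. By hypothesis, $\tau:=\mathbf{Tr}\,W\le1$.

Put $Q=Q_1\oplus Q_2$ and $T=(Q_1-Q_2)/8$. Since $0\preceq Q\preceq I$, we have $\|T\|_\infty\le1/8$, so $R^+$ is nonsingular. We must show that

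$$\langle(I-T)^2,X\rangle+\langle(I-T)^{-2},Z\rangle\le1-\delta. \tag{15}$$

Let $S=-\lambda F(V)$, $U=\nabla\Psi(S)$ and $\ell_0=\log(1/h)$, and note that $\ell\ge\ell_0+2$. We have $0\prec U\preceq I$, $\log U=S-\Psi(S)I$ and $\Psi(S)\ge0$. Therefore

$$0\le-\langle W,\log U\rangle=\tau\Psi(S)-\langle S,W\rangle\le\Psi(S)-\langle S,W\rangle .$$

Also $\langle JW,V\rangle\ge0$. Lemma 2 thus gives two separate bounds:

$$-\langle W,\log U\rangle\le\ell_0-1,\qquad\langle JW,V\rangle\le\ell/\lambda. \tag{16}$$

Since $Q\preceq V/h$ and $\lambda\ge\Lambda$, the second bound yields

$$\langle JW,Q\rangle\le\frac{\ell}{\lambda h}\le\frac1{6\ell}. \tag{17}$$

Next, (6) gives $\|U-V\|_1\le h$, so $U\preceq V+hI$. The logarithm is operator monotone, and the first bound in (16) yields

$$\langle W,\log(I+V/h)\rangle\ge\tau\ell_0+\langle W,\log U\rangle\ge1-(1-\tau)\ell_0 .$$

For $0<x\le1/h$,

$$\frac{1+x}x\log(1+x)\le\log(1+x)+1\le\ell_0+2\le\ell .$$

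Applying this to the eigenvalues of $V/h$ shows that $\log(I+V/h)\preceq\ell Q$. Hence

$$\langle W,Q\rangle\ge\frac1\ell-(1-\tau). \tag{18}$$

For $|x|\le1/8$ we have $(1-x)^2\le1-2x+4x^2$ and $(1-x)^{-2}\le1+2x+4x^2$. Moreover,

$$(Q_1-Q_2)^2\preceq2Q_1^2+2Q_2^2\preceq2(Q_1+Q_2),$$

so $4T^2\preceq(Q_1+Q_2)/8$. It follows that

$$(I-T)^2\preceq I-\tfrac18Q_1+\tfrac38Q_2,\qquad(I-T)^{-2}\preceq I+\tfrac38Q_1-\tfrac18Q_2 .$$

By (17) and (18), the left side of (15) is at most

$$\tau-\tfrac18\langle W,Q\rangle+\tfrac38\langle JW,Q\rangle\le\tau+\frac{1-\tau}8-\frac1{8\ell}+\frac1{16\ell}\le1-\delta .\qquad\square$$

### A.3 Proof of Theorem 3

In the $(R,2\rho)$-scaled problem, every feasible pair with gap at most $a$ has trace at most $1/2$.

We first show that the shifted problem is strictly feasible. This is an instance of the relation between primal and dual level sets studied by Freund [10]. Suppose that $\mathcal L+D-aI$ contains no positive definite matrix. By separation there is a $U\in\mathcal L^\perp$ with

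$$U\succeq0,\qquad\mathbf{Tr}\,U=1,\qquad\langle U,D-aI\rangle\le0 .$$

Then $X^{\rm opt}\oplus(Z^{\rm opt}+U)$ is feasible for the unshifted problem. Its gap is $\langle D,U\rangle\le a$ and its trace is at least one, a contradiction. The same argument applies to $\mathcal L^\perp+C-aI$.

The shifted problem therefore has a feasible pair $W$ with gap zero. The pair $W+aI$ is feasible for the unshifted problem. If $\tau$ denotes its trace, its gap is

$$a\,\mathbf{Tr}\,W+na^2\le a\tau .$$

By (3), $\tau\le\frac12\max\{1,\tau\}$. Hence $\mathbf{Tr}\,W\le\tau\le1/2$.

Let $F'$ be the map of §2.3 for the shifted problem. Put $\lambda=8\ell\Lambda=2\ell/a$ and $S=-\lambda F'(V)$. Lemma 2 gives $\Psi(S)-\langle S,W\rangle\le\ell$. Since $S\preceq\Psi(S)I$ and $\Psi(S)\ge0$, we also have $\langle S,W\rangle\le\Psi(S)/2$. Thus $\Psi(S)\le2\ell$, and

$$F'(V)=-S/\lambda\succeq-aI .$$

Consequently $\pi'(V)=\frac12(V+JF'(V))\succeq-\frac a2I$. So $\hat W=\pi'(V)+aI$ is positive definite, and it lies in the unshifted affine set.

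Finally, $\pi'$ is nonexpansive and fixes $W$, so

$$\|\hat W\|\le\|W+aI\|+\|V-W\|\le\tfrac12+\tfrac32=2 .$$

Therefore $g(\hat W)\le\|\hat W\|^2/2\le2$. Undoing the scaling multiplies the gap by $4\rho^2$. □

### A.4 Proof of Theorem 4

Put $\mu=\alpha_0/n$ and $\Xi=(X^{(0)})^{-1}$. For $0\le\theta\le\mu$, consider the problem in which $C$ is replaced by $C_\theta=Z^{(0)}+\theta\Xi$, and let $\phi_\theta$ be its potential. The pair $X^{(0)}\oplus C_\theta$ is strictly feasible for this problem, with gap at most $2\alpha_0$. By (2), each of its feasible pairs with gap at most $\alpha_0$ satisfies

$$\langle C_\theta,X\rangle+\langle X^{(0)},Z\rangle\le3\alpha_0. \tag{19}$$

Begin with $\theta=\mu$, and compute $R$ from the Cholesky factorization $R^TR=\sqrt\mu\,\Xi$. Then

$$\mathbf{Tr}\,W_R=\big(\langle\mu\Xi,X\rangle+\langle X^{(0)},Z\rangle\big)/\sqrt\mu .$$

Since $\mu\Xi\preceq C_\mu$, inequality (19) gives $\phi_\mu(R,\alpha_0)\le3\sqrt{n\alpha_0}\le\rho_0$.

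Now suppose that $\phi_\theta(R,\alpha_0)\le\rho_0$. Put $\theta'=0$ if $Z^{(0)}-\theta\Xi\succ0$, which a Cholesky factorization decides, and $\theta'=\theta/2$ otherwise. In both cases $(\theta-\theta')\Xi\preceq C_{\theta'}$.

Let $X\oplus Z$ be feasible for $\theta'$, with gap at most $\alpha_0$. The larger matrix $X\oplus(Z+(\theta-\theta')\Xi)$ is feasible for $\theta$. By (19), its gap is at most $\alpha_0+\langle C_{\theta'},X\rangle\le4\alpha_0$. With (3) we obtain

$$\phi_{\theta'}(R,\alpha_0)\le\phi_\theta(R,4\alpha_0)\le4\rho_0 .$$

Apply Theorem 2 to the problem for $\theta'$, with $\alpha=\alpha_0$ and $\rho=4\rho_0,\ 4(1-\delta)\rho_0,\ \dots$, for as long as $\rho>\rho_0$. Throughout, $\lambda=\rho^2/\alpha_0$ lies in $[\Lambda,16\Lambda]$. After $O(\ell)$ applications, $\phi_{\theta'}(R,\alpha_0)\le\rho_0$.

The test $Z^{(0)}-\theta\Xi\succ0$ succeeds as soon as $\theta<\gamma\mu$. So $\theta=0$ is reached after at most $\log_2(1/\gamma)+2$ changes of $\theta$. At that point $\phi(R,\rho_0^2/\Lambda)=\phi_0(R,\alpha_0)\le\rho_0$, which says that $(R,\rho_0)$ is admissible. □

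### A.5 Proof of Theorem 6

Put $\mathcal E=\tilde\Pi-\Pi$. Let $\mathcal U$ be the set of unit vectors in $\mathbf R^n$ that are supported on a single block. The unit ball of the trace norm in $\mathcal S$ is the convex hull of the matrices $\pm uu^T$ with $u\in\mathcal U$. Since the spectral norm is its dual,

$$|\mathcal E|=\max_{u,v\in\mathcal U}\big|\langle uu^T,\mathcal E(vv^T)\rangle\big| .$$

The unit sphere of $\mathbf R^m$ has a $1/8$-net with at most $17^m$ points [28, §4.2]. So $\mathcal U$ has a $1/8$-net $\mathcal U_0$ with at most $17^mL$ points. If $u,u_0$ are unit vectors with $\|u-u_0\|\le1/8$, then $\|uu^T-u_0u_0^T\|_1\le1/4$. Replacing $u$ and then $v$ by net points changes the inner product by at most $|\mathcal E|/2$ in total. Hence

$$|\mathcal E|\le2\max_{u,v\in\mathcal U_0}\big|\langle uu^T,\mathcal E(vv^T)\rangle\big| .$$

For fixed $u$ and $v$,

$$\langle uu^T,\tilde\Pi(vv^T)\rangle=\frac1q\sum_{j=1}^q\langle\Gamma_j,\Pi(uu^T)\rangle\,\langle\Gamma_j,\Pi(vv^T)\rangle .$$

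The terms are independent, and each has mean $\langle uu^T,\Pi(vv^T)\rangle$. Each factor is a sum of random signs whose coefficient vector has norm at most one. It is therefore subgaussian with an absolute constant, and the products are subexponential with an absolute constant.

By Bernstein's inequality [28, §§2.7–2.8], for $\eta\le1$ the average differs from its mean by more than $\eta/2$ with probability at most $2e^{-cq\eta^2}$. A union bound over $\mathcal U_0\times\mathcal U_0$ completes the proof. □
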